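# Monotonicity of Multiplicative Updates for Convex Generalized Polynomial Divergences: Decidable for Linear, Undecidable for Quadratic Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multiplicative update for Nonnegative Matrix Factorization (NMF) splits the gradient into two positive parts and multiplies each variable by a power of their ratio. Existing derivation principles give sufficient conditions for such a rule never to increase the objective. We ask whether any principle can recognize all monotone rules for separable divergences. First, a rule is monotone for all factorization models of a given degree if and only if it has a separable auxiliary function generated by one scalar function. Second, for generalized polynomials with rational exponents and semialgebraic coefficients, monotonicity in linear NMF is decidable if the divergence is convex in the approximation or the rank is bounded. Third, the same question is undecidable for quadratic NMF. This holds for one fixed strictly convex divergence, for the exponent one, and for symmetric and projective NMF of every rank. The divergence has coefficients that are piecewise rational in the data, and the undecidable instances differ only in a term added to both parts of the gradient. Consequently, no sound and effective derivation principle covers all monotone rules for quadratic NMF.**

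***Index Terms*—multiplicative update, nonnegative matrix factorization, auxiliary function, monotonicity, undecidability.**

## I. Introduction

Multiplicative updates have been a standard tool for Nonnegative Matrix Factorization (NMF) since the work of Lee and Seung [1]. Writing one down is easy. The gradient is expressed as $\nabla^+-\nabla^-$ with both parts positive, and each variable is multiplied by $(\nabla^-/\nabla^+)^\eta$. The difficult step is to prove that the rule is *monotone*, meaning that it never increases the objective, whatever the data and their size.

Yang and Oja [2] made this step systematic. For objectives that are finite sums of monomials, they construct an auxiliary function and read off a safe exponent $\eta$. Their procedure treats linear factorizations $\mathbf{WH}$ and quadratic ones such as $\mathbf{WW}^T$ and $\mathbf{WW}^T\mathbf X$ in parallel, and they observe that symbolic software could carry it out. Related constructions now cover regularized objectives [3] and general tensor contractions [4].

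These results give sufficient conditions, and they miss some monotone rules. For the Itakura-Saito divergence the procedure of [2] returns $\eta=1/2$, while Févotte and Idier [5] proved that $\eta=1$ is safe. Two questions therefore remain. Does every monotone rule have an auxiliary function? Can some better procedure recognize every monotone rule?

After fixing the notation in Section II, we answer the first question in Section III. Every rule that is monotone for all models of a given degree is a majorization-equalization algorithm, in the sense of [5], for a separable auxiliary function. In the same section we give a decision procedure for linear NMF with convex generalized polynomial divergences.

Section IV contains the main result: for quadratic NMF the answer to the second question is no. We construct one strictly convex divergence and a computable sequence of gradient splits such that the $n$th rule is monotone exactly when the $n$th Turing machine does not halt. The proof examines a single update and lays the computation out along the rows of $\mathbf W$. Section V discusses the scope of the result.

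The closest results known to us in other areas are the undecidability of inequalities between graph homomorphism densities [6] and of boundedness of matrix products [7]. Our proof uses neither. It rests on Conway's theorem on Collatz-type functions [8] and on the idea, found in [9], of simulating counter machines by piecewise elementary maps of one variable. The duality argument in Section III resembles the one used for smoothness bounds in games [10]. The new ingredient is a way to make the cases of equality in a descent inequality trace out a prescribed interval map.

## II. Factorization Models and Multiplicative Updates

A *divergence* is a continuous function $d(x,y)\ge0$ on $(0,\infty)^2$, differentiable in $y$, that vanishes exactly when $y=x$. It is *convex* if it is convex in $y$. A *split* of $d$ is a pair of continuous positive functions $P,Q$ with

$$y\,\partial_y d(x,y)=P(x,y)-Q(x,y).$$

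The range of $Q/P$ is an interval with points on both sides of 1. We denote its interior by $J$.

For decision problems we use the generalized polynomials of [2],

$$d(x,y)=f_0(x)+\sum_{j\ge1} f_j(x)\,y^{\tau_j}. \tag{1}$$

The sum is finite and the $\tau_j$ are nonzero rationals. The $f_j$ are continuous semialgebraic functions given by formulas over $\mathbb Q$, and $f_j$ has no zeros for $j\ge1$. The positive terms $\tau_jf_jy^{\tau_j}$ form $P$, and the negative ones form $-Q$. We call this a *finite split*. An exponent may occur in both parts, as in the Log-Quad rule of [2], and we allow such terms to cancel in $d$.

A *model of degree $k$* has finitely many positive variables $w_a$ and finitely many entries $e$. Each entry has a datum $x_e>0$ and an approximation $y_e(\mathbf w)$, which is a nonzero homogeneous polynomial of degree $k$ with nonnegative coefficients. Every variable occurs in some entry. The objective is

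$$D(\mathbf w)=\sum_e m_e\,d(x_e,y_e(\mathbf w)),$$

with weights $m_e>0$. Linear NMF with $\mathbf H$ fixed has degree 1. The quadratic forms $\mathbf{WYW}^T$ and $\mathbf{WW}^T\mathbf Y$ of [2] have degree 2. They include symmetric NMF, $\mathbf{WW}^T$, and projective NMF, $\mathbf{WW}^T\mathbf X$. The product $\mathbf{WH}$ also has degree 2 when both factors are updated simultaneously.

Let $\pi_e$ be the distribution that gives each monomial $w_{a_1}\cdots w_{a_k}$ its share of the current value $y_e$. Let $n_{ea}$ be the expected number of occurrences of $a$ under $\pi_e$. With $P_e=P(x_e,y_e)$ and $Q_e=Q(x_e,y_e)$, the parts of the gradient are given by

$$w_a\nabla_a^+=\sum_e m_en_{ea}P_e,\qquad w_a\nabla_a^-=\sum_e m_en_{ea}Q_e .$$

For $\eta>0$, the update rule is

$$w_a^{\text{new}}=w_a\,t_a^{\eta},\qquad t_a=\nabla_a^-/\nabla_a^+ . \tag{2}$$

Equivalently, the ratio $t_a$ is the solution of the *balance equation*

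$$\sum_e m_en_{ea}\,(t_aP_e-Q_e)=0. \tag{3}$$

The update multiplies $y_e$ by $\mathbb E_{\pi_e}[(t_{a_1}\cdots t_{a_k})^\eta]$. Thus the change in $D$ depends only on the quantities $m_e,x_e,y_e,\pi_e$, and it depends on them continuously.

A *violation* is a model and a point at which (2) strictly increases $D$. The rule is *monotone in degree $k$* if there is no violation of that degree. Weights do not affect this notion, because the weights of a violation can be perturbed to rationals and then replaced by repeated entries.

## III. Auxiliary Functions for Separable Divergences

### A. The multiplier

*Theorem 1:* For any divergence and split, rule (2) is monotone in degree $k$ if and only if there is a function $\mu:J\to\mathbb R$ such that

$$d\big(x,\,y\,\mathbb E_\pi[(t_1\cdots t_k)^\eta]\big)-d(x,y)\le \mathbb E_\pi\sum_{i=1}^k\mu(t_i)\big(t_iP(x,y)-Q(x,y)\big) \tag{4}$$

for all $x,y>0$ and all finitely supported distributions $\pi$ on $J^k$. If $d$ is convex, it suffices to check point masses.

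We call $\mu$ a *multiplier*.

*Proof:* The last claim is Jensen's inequality.

*Step 1: Sufficiency*

If all ratios $t_a$ lie in $J$, sum (4) over the entries with weights $m_e$. The right side vanishes by (3), so $D$ does not increase.

Otherwise add, for each variable, an entry $w_a^k$ of weight $\varepsilon$ whose datum equals its current value. These entries have $Q/P=1\in J$. Each ratio is a weighted mean of values of $Q/P$, so all ratios now lie in $J$. Let $\varepsilon\to0$.

*Step 2: Necessity*

Let $V$ be the space of finitely supported functions on $J$, with basis $\mathbf e_t$, $t\in J$. To a triple $(x,y,\pi)$ assign a *gain*, which is the left side of (4), and the vector

$$\mathbb E_\pi\sum_i(t_iP-Q)\,\mathbf e_{t_i}\in V.$$

Suppose that a finite positive combination of triples has total vector zero. Take one variable $w_t=1$ for each $t$ that occurs. For each triple take an entry with datum $x$ and approximation $y\,\mathbb E_\pi[w_{t_1}\cdots w_{t_k}]$, weighted as in the combination. By (3), the ratio of $w_t$ is $t$. Monotonicity shows that the total gain is at most zero.

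For $t\in J$, the function $Q/P$ takes values on both sides of $t$. Point masses at $(t,\dots,t)$ therefore give positive multiples of both $\mathbf e_t$ and $-\mathbf e_t$. Hence every $\mathbf v\in V$ is the total vector of some combination. Let $\Psi(\mathbf v)$ be the supremum of the total gains of these combinations.

The function $\Psi$ is superadditive and positively homogeneous, and $\Psi(0)=0$. It is finite because $\Psi(\mathbf v)+\Psi(-\mathbf v)\le0$. By the Hahn-Banach theorem, some linear functional on $V$ dominates $\Psi$. Its values $\mu(t)$ at the vectors $\mathbf e_t$ satisfy (4). ■

Taking all $t_i=1$ in (4) gives $\mu(1)=0$. With $\tilde t_a=(\widetilde w_a/w_a)^{1/\eta}$, define

$$G(\widetilde{\mathbf w},\mathbf w)=D(\mathbf w)+\sum_a w_a\,\mu(\tilde t_a)\big(\tilde t_a\nabla_a^+-\nabla_a^-\big).$$

On the domain where all $\tilde t_a\in J$, this is a separable upper bound of $D(\widetilde{\mathbf w})$ that is tight at $\mathbf w$. When the ratios lie in $J$, the update moves to a point where $G$ again equals $D(\mathbf w)$. For example, the Euclidean rule of [1] has $d=(x-y)^2/2$, $P=y^2$, $Q=xy$ and $\mu(t)=t-1$.

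The exponents certified in [2] form an interval. So does the set of all safe exponents.

*Proposition 2:* If (2) is monotone in degree $k$ with exponent $\eta$, then it is so with every $\eta'\in(0,\eta)$.

*Proof:* Take a violation for $\eta'$. For each variable with $t_a\ne1$, add an entry as in Step 1, with the weight that changes its ratio to $t_a^{\eta'/\eta}$. The update with exponent $\eta$ now makes the original step. The added entries start at divergence zero and cannot decrease, so this is a violation for $\eta$. ■

### B. The decision procedure for linear factorizations

We use Tarski's theorem [11], which states that the truth of a first-order sentence about the ordered field of real numbers is decidable.

*Theorem 3:* Given a finite split and a rational $\eta>0$, the following properties of (2) are decidable:

1) monotonicity for linear NMF of all sizes and of rank at most a given $r$;
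2) monotonicity for linear NMF of all sizes and ranks, if $d$ is convex;
3) monotonicity in a given degree $k$, if $d$ is convex both in $y$ and in $\ln y$.

*Proof:* Consider a violation with at most $r$ variables. To each entry assign the vector in $\mathbb R^{r+1}$ formed by its terms in (3) and its change in $d$. By Carathéodory's theorem for cones, the weighted sum of these vectors is a positive combination of at most $r+1$ of them. The selected entries with their new weights still form a violation, after unused variables are deleted. The existence of such a small violation is a first-order sentence. The rows of $\mathbf W$ are independent in linear NMF, so this proves 1).

Under the assumptions of 2), where $k=1$, or of 3), Jensen's inequality gives

$$D(\mathbf w^{\text{new}})-D(\mathbf w)\le\sum_a\sum_e\frac{m_en_{ea}}{k}\Big[d\big(x_e,y_et_a^{k\eta}\big)-d(x_e,y_e)\Big].$$

By (3), each inner sum is the change of the objective in a one-variable model. If there is any violation, there is thus one with one variable and at most two weighted entries. Its existence is decidable. ■

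## IV. Quadratic Factorizations

Fix a standard enumeration of Turing machines, each started on an empty tape.

*Theorem 4:* There are a divergence $d$, strictly convex in $y$, and a computable sequence of finite splits $(P_n,Q_n)$ of $d$ with the properties below. All the splits have the same integer exponents and have piecewise rational coefficients. Consider rule (2) with the $n$th split and $\eta=1$.

1) If machine $n$ does not halt, the rule is monotone in degree 2.
2) If machine $n$ halts, the rule has an unweighted violation, with positive data and positive factors of any prescribed rank, in each of the following models: $\mathbf{WW}^T$ with symmetric data, $\mathbf{WW}^T\mathbf X$, and $\mathbf{WH}$ with simultaneous updates.

### A. Interval maps and links

The first lemma, proved in Appendix A, expresses halting through a Lipschitz map.

*Lemma 5:* There are disjoint closed intervals $I_0,\dots,I_M\subset[0,1]$ with rational endpoints and union $I$, a map $F:I\to[0,1]$, and a computable sequence of rationals $\theta_n$ such that:

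1) $F$ is a rational function over $\mathbb Q$ on each $I_j$, and it is Lipschitz on $I$ with an integer constant $L\ge1$;
2) the forward orbit $\Omega_n$ of $\theta_n$ stays in $I$;
3) $2/5\in\Omega_n$ if machine $n$ halts, and $\operatorname{dist}(2/5,\Omega_n)\ge1/25$ otherwise.

The second lemma, proved in Appendix B, provides losses for which (4) is tight at a prescribed pair of ratios. Put $T=[1/5,2]$, $u^*=3/13$, and

$$\mu_0(t)=\frac{(t-1)(20t+1)}{21t},\qquad z(t_1,t_2)=\frac{t_1t_2\,\big(40(t_1+t_2)-19\big)}{20t_1t_2-1}.$$

At $(1/4,1/4)$ we have $z=1/4$, and both partial derivatives of $z$ equal 6. For $t,t'\in T$ write $\omega=(t-1)^2+(t'-1)^2$. Let $\delta$ be the maximum-norm distance from $(t,t')$ to the nearer of $(t_1,t_2)$ and $(t_2,t_1)$.

*Lemma 6:* There are a compact neighborhood $U$ of $(1/4,1/4,0)$, an integer $N$, constants $c,K>0$, and Laurent polynomials $\varphi,p,q$ in $u$ with exponents in $[-N,N]$, whose coefficients are rational functions over $\mathbb Q$ of $(t_1,t_2,b)$ without poles in $U$, such that throughout $U$:

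1) $\varphi$ is strictly convex on $(0,\infty)$, $\varphi'(u^*)=0$, and $p-q=u\varphi'$;
2) $p$ and $q$ have positive coefficients and a common fixed set of exponents, which contains 1 but not 0;
3) $p(1)=1$, $q(1)=z(t_1,t_2)$, and $q(u)/p(u)\in T$ for all $u>0$;
4) the slack

$$E(u,t,t')=\mu_0(t)(tp-q)+\mu_0(t')(t'p-q)-\varphi(utt')+\varphi(u),$$

with $p,q$ evaluated at $u$, satisfies $E(1,t_1,t_2)=-b$ and

$$E(u,t,t')\ge\omega\,p(u)\Big[c\big(\delta^4+\min\{1,\ln^2u\}\big)-K|b|\Big] \tag{5}$$

for all $u>0$ and $t,t'\in T$.

We call $(\varphi,p,q)$ the *link* with ends $t_1,t_2$ and bonus $b$. Its *flow* at the end $t_i$ is $t_i-z(t_1,t_2)$, which is its term in the balance equation when $u=1$.

### B. Proof of Theorem 4

*Step 1: Choosing the links*

Put $\Lambda=64L^4$ and $\epsilon=\Lambda^{-3}$. For a small rational $\rho>0$, place three copies of the state space near $1/4$:

$$\iota_A(\xi)=\tfrac14+6\rho+\rho^2\xi,\quad \iota_B(\xi)=\tfrac14-6\rho+\rho^2\xi,\quad \iota_C(\xi)=\tfrac14-(5-\epsilon)\rho+\rho^2\xi .$$

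If $t_i=1/4+\rho a_i+O(\rho^2)$, the flow at $t_1$ is $-\rho(5a_1+6a_2)+O(\rho^2)$. We use the links in Table I, where $\xi\in I$ for type CA and $\xi\in[0,1]$ otherwise. The stop link has a rational bonus $b>0$, to be fixed in Step 3 independently of $n$. All other bonuses are zero.

TABLE I. THE LINKS AND THE LIMITS OF THEIR FLOWS DIVIDED BY $\rho$

| type | $t_1$ | $t_2$ | flow at $t_1$ | flow at $t_2$ |
|---|---|---|---|---|
| start | $\iota_A(\xi)$ | $\iota_A(\xi)$ | $-66$ | $-66$ |
| AB | $\iota_A(\xi)$ | $\iota_B(\xi)$ | $6$ | $-6$ |
| BC | $\iota_B(\xi)$ | $\iota_C(\xi)$ | $60-6\epsilon$ | $61-5\epsilon$ |
| CA | $\iota_C(\xi)$ | $\iota_A(F(\xi))$ | $-11-5\epsilon$ | $-6\epsilon$ |
| stop | $\iota_B(2/5)$ | $\iota_B(2/5)$ | $66$ | $66$ |

Fix $\rho$ so small that the three images of $[-1,2]$ are disjoint subsets of $[1/5,1/2]$, all link parameters lie in $U$ for small $b$, and each flow is within a factor $3/2$ of $\rho$ times its tabulated value.

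By compactness, there is $r_0\in(0,\rho^2/50]$ with the following property. If $|\ln u|$, $|t-t_1|$ and $|t'-t_2|$ are at most $r_0$, then $tp-q$ and $t'p-q$ are within a factor 2 of $\rho$ times the tabulated values. We call such a point $(u,t,t')$ *near* the link.

*Step 2: Defining the divergence and the splits*

For the $n$th split, add $hu$ to both $p$ and $q$ in every link, where

$$h=(\xi-\theta_n)^2\ \text{ for start links},\qquad h=0\ \text{ otherwise}.$$

This leaves $\varphi$ unchanged and keeps $q/p$ in $T$.

The links form finitely many families, each parameterized by a closed interval. Here type CA gives one family for each $I_j$, and the stop link is a constant family. Parameterize the $i$th family affinely by $x\in[2i-1,2i]$. This defines triples $(\varphi_x,p_x,q_x)$ on these intervals. Interpolate the triples linearly across the gaps, so that they are defined on an interval $[1,\bar x]$. For $x<1$, multiply the triple at 1 by $x^{N+1}$. For $x>\bar x$, multiply the triple at $\bar x$ by $(\bar x/x)^{N+1}$.

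With $u=u^*y/x$, set

$$d(x,y)=\varphi_x(u)-\varphi_x(u^*),\qquad P_n(x,y)=p_x(u),\qquad Q_n(x,y)=q_x(u).$$

By Lemma 6, $d$ is a strictly convex divergence, and it does not depend on $n$. Integrating $P_n/y$ and $Q_n/y$ term by term gives the form (1), with continuous piecewise rational coefficients. Apart from $\theta_n$, the description involves finitely many fixed rationals, so it is computable from $n$. Moreover,

$$d,\ P_n,\ Q_n\to0\quad\text{as }x\to0\text{ or }x\to\infty, \tag{6}$$

uniformly for $y$ in compact subsets of $(0,\infty)$.

*Step 3: A multiplier when the machine does not halt*

Let $R(\xi)=\operatorname{dist}(\xi,\Omega_n)$. This function is 1-Lipschitz, and

$$R(\theta_n)=0,\qquad R(2/5)\ge\tfrac1{25},\qquad R(F(\xi))\le LR(\xi)\ \text{ for }\xi\in I.$$

Put $(k_A,k_B,k_C)=(\Lambda^2,\Lambda,-1)$. For a small $\kappa>0$, define

$$\nu(\iota_Z(\xi))=\kappa\,k_Z\,R(\xi)^4\qquad\big(Z\in\{A,B,C\},\ \xi\in[-1,2]\big),$$

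and let $\nu=0$ elsewhere. We show that $\mu=\mu_0+\nu$ is a multiplier.

Inequality (4) is linear in the triple $(\varphi_x,p_x,q_x)$, so it suffices to check the links themselves. Since $d$ is convex and $J\subset T$, we need

$$E+\underbrace{\nu(t)(tp-q)+\nu(t')(t'p-q)}_{E_1}+\underbrace{hu\big[\mu(t)(t-1)+\mu(t')(t'-1)\big]}_{E_2}\ \ge0 \tag{7}$$

for $u>0$ and $t,t'\in T$. Here $p,q$ are those of Lemma 6, without the added term. By symmetry, assume $\delta=\max\{|t-t_1|,|t'-t_2|\}$.

In the rest of this step, $c$ and $K$ denote positive constants that may change from line to line and do not depend on $n$, $\kappa$ or $b$. We have $|\nu|\le K\kappa$, and $\nu$ vanishes outside $[1/5,1/2]$. Also $\mu_0(t)(t-1)\ge\frac{20}{21}(t-1)^2$. For small $\kappa$ it follows that $E_2\ge hu\omega/2\ge0$.

(Case 1) The point is not near the link. Then (5) gives $E\ge\omega p\,(c-Kb)$. If $E_1\ne0$, then $\omega\ge1/4$. Since $|tp-q|\le2p$ and $|t'p-q|\le 2p$, we get $|E_1|\le K\kappa\,\omega p$. Thus (7) holds for small $\kappa$ and $b$.

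In the remaining cases the point is near the link, so $u$, $\omega$ and $p$ lie between positive constants. In particular, $E\ge c\delta^4$ if the bonus is zero.

(Case 2) The link has type AB, BC or CA. Let $R_1$ and $R_2$ be the values of $R$ at the states represented by $t$ and $t'$. These states are within $\delta/\rho^2$ of the states at the ends of the link. Hence

$$R_2\le LR_1+(L+1)\delta/\rho^2,\qquad R_2^4\le8L^4R_1^4+K\delta^4.$$

Let $g_1,g_2$ be the tabulated flows, each multiplied by the coefficient $k_Z$ of its end. For the three types, $(g_1,g_2)$ equals

$$(6\Lambda^2,\,-6\Lambda),\qquad\big((60-6\epsilon)\Lambda,\,-61+5\epsilon\big),\qquad(11+5\epsilon,\,-6/\Lambda).$$

In each case $g_1\ge\frac\Lambda2|g_2|=32L^4|g_2|$. Therefore

$$E_1\ge\kappa\rho\big(\tfrac12g_1R_1^4-2|g_2|R_2^4\big)\ge-K\kappa\delta^4,$$

and (7) holds for small $\kappa$.

(Case 3) The link is the start link at $\xi$. Both values of $R$ are at most $|\xi-\theta_n|+\delta/\rho^2$, so $E_1\ge-K\kappa(h^2+\delta^4)$. Since $h\le1$ and $E+E_2\ge c(\delta^4+h)$, inequality (7) holds for small $\kappa$.

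(Case 4) The link is the stop link. Both values of $R$ are at least $1/50$, so $E_1\ge c\kappa$, whereas $E\ge-Kb$.

We fix first $\kappa$ and then $b$ small enough for all four cases. Neither choice depends on $n$. Theorem 1 now gives claim 1).

*Step 4: A violation when the machine halts*

Let $\xi_0=\theta_n,\xi_1,\dots,\xi_H=2/5$ be an initial part of the orbit. List the ratios

$$\iota_A(\xi_0),\ \iota_B(\xi_0),\ \iota_C(\xi_0),\ \iota_A(\xi_1),\ \dots,\ \iota_A(\xi_H),\ \iota_B(\xi_H)$$

as $t^{(1)},\dots,t^{(l)}$. For $0<i<l$, let link $i$ be the link from $t^{(i)}$ to $t^{(i+1)}$. Let link 0 be the start link at $\theta_n$, and let link $l$ be the stop link. All of them have $h=0$.

By Table I, the flows of links $i-1$ and $i$ at $t^{(i)}$ are rational numbers of opposite signs. We can therefore choose positive integer weights $m_0,\dots,m_l$ that make each of these pairs of flows cancel.

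Form a path whose vertex labels repeat the sequence

$$t^{(1)},\dots,t^{(l)},t^{(l)},\dots,t^{(1)}$$

$j$ times. Each edge carries the corresponding link and weight. The repeated label $t^{(l)}$ uses the stop link, and consecutive periods are joined by the start link. Give each vertex a variable. Give the edge $e=aa'$ the approximation $w_aw_{a'}$ and a datum $x_e$ that encodes its link. Along a path we can choose the variables successively so that $w_aw_{a'}=x_e/u^*$, that is, $u=1$ on every edge.

By (3), the ratio at each interior vertex equals its label. By Lemma 6, the divergence on an interior edge with labels $t,t'$ changes by its bonus plus

$$\mu_0(t)(t-z)+\mu_0(t')(t'-z).$$

In the weighted sum the terms containing $\mu_0$ cancel, except next to the two end edges. The contribution of the ends is bounded independently of $j$. Thus $D$ changes by $jm_lb+O(1)$, which is positive for large $j$.

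*Step 5: Realizing the violation by matrices*

Replace each vertex by $\max_i m_i$ copies, and each edge of weight $m_i$ by an $m_i$-regular bipartite graph between the copies. The ratios are unchanged. We obtain an unweighted violation whose entries are the edges of a simple bipartite graph $\Gamma$.

For $\mathbf{ww}^T$, put $X_{aa'}=X_{a'a}=x_e$ on the edges of $\Gamma$, and let all other entries equal $\varepsilon$. By (6), as $\varepsilon\to0$ the ratios tend to those of $\Gamma$, and the change in $D$ tends to twice that of $\Gamma$. For $\mathbf{wh}^T$, argue in the same way with the two sides of $\Gamma$ as rows and columns.

For $\mathbf{ww}^T\mathbf X$, take one row for each vertex and one column for each edge $e=aa'$, oriented arbitrarily. With $y_e=x_e/u^*$, put $X_{ae}=x_e$ and $X_{a'e}=y_e/\varepsilon^2$. Let all other entries of $\mathbf X$, and all entries of $\mathbf w$, equal $\varepsilon$. As $\varepsilon\to0$, every approximation in column $e$ tends to $y_e$. By (6), only the entry $(a,e)$ contributes in the limit, and in this entry the share of $w_aw_{a'}$ tends to 1. The change in $D$ therefore tends to that of $\Gamma$.

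Small $\varepsilon$ gives rank-one violations in all three models. For rank $r$, replace each factor by $r$ copies divided by $\sqrt r$. This preserves the approximation and the ratios. ■

### C. Consequences for derivation principles

*Corollary 7:* Fix one of the models $\mathbf{WW}^T$, $\mathbf{WW}^T\mathbf X$, $\mathbf{WYW}^T$ and $\mathbf{WW}^T\mathbf Y$, with fixed or unrestricted rank. In the last two, $\mathbf Y$ ranges over the nonnegative matrices for which the model is defined. Let monotonicity refer to all sizes and all positive data.

1) Deciding monotonicity, given a finite split and a rational exponent, is $\Pi_1$-complete, even for convex divergences.
2) For the non-monotone rules of Theorem 4, the size of the smallest violation has no computable bound in terms of $n$.
3) Some rule of Theorem 4 has a multiplier for degree 2 but has no semialgebraic one.
4) If ZFC is consistent, some rule of Theorem 4 is monotone but cannot be proved monotone in ZFC.

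*Proof:* Taking $\mathbf Y=\mathbf I$ where needed, Theorem 4 shows that rule $n$ is monotone exactly when machine $n$ does not halt. The existence of a violation of a given size is decidable by Tarski's theorem. This proves 1) and 2).

For convex $d$, the existence of a semialgebraic multiplier defined by a bounded number of polynomials of bounded degree is a first-order sentence. If every monotone rule of Theorem 4 had such a multiplier for some bounds, the non-halting machines could be enumerated. This is impossible, which proves 3).

A violation can be taken rational and checked by a finite computation. Hence ZFC, if consistent, proves monotonicity only for monotone rules. If it did so for all of them, enumerating proofs would again enumerate the non-halting machines. ■

## V. Discussion

We have shown that linear and quadratic NMF, which admit parallel sufficient conditions for descent, differ once an exact condition is required. For a convex divergence, a linear rule can be tested on one variable and two weighted entries. A quadratic entry couples two ratios, and chains of such entries can carry an arbitrary computation. An auxiliary function still exists for every rule that is monotone in degree 2, but its existence cannot be decided. Any sound and effective principle, including any refinement of [2], must miss some monotone rules.

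The scope of Theorem 4 is limited in three ways. First, its divergence is constructed for the proof, and we do not know whether the choice of split alone makes the problem undecidable for the Euclidean distance. Second, its splits contain cancelling monomials and coefficients that are only piecewise rational. The problem for distinct exponents or polynomial coefficients remains open. Third, it concerns the exact question. By Proposition 2, it says that one cannot decide whether the largest safe exponent in degree 2 is at least 1. It does not exclude approximating that exponent.

On the linear side, we do not know whether monotonicity is decidable for nonconvex divergences at unrestricted rank, or for the non-separable objectives of [2].

## Appendix A. Proof of Lemma 5

Conway [8] proved the following. For every partial recursive function $f$ there is a map $g$ of the positive integers, with $g(k)/k$ periodic, such that the first power of two after $2^n$ in the orbit of $2^n$ is $2^{f(n)}$. If $f(n)$ is undefined, no further power of two occurs.

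Let $f(n)=0$ if machine $n\ge1$ halts, and leave it undefined otherwise. We obtain a modulus $M$ and positive rationals $a_0,\dots,a_{M-1}$, with $g(k)=a_jk$ for $k\equiv j\pmod M$, such that the orbit of $2^n$ contains 1 exactly when machine $n$ halts.

Write $\langle k\rangle=k+1/(2k)$ for real $k>0$. On the disjoint intervals $[j,j+\frac12]$, $0\le j<M$, and $[M,\infty]$, define

$$Z\mapsto\Big\langle\frac{a_j}{2(Z-j)}\Big\rangle\ \text{ on }[j,j+\tfrac12],\qquad Z\mapsto Z-M\ \text{ on }[M,\infty],$$

with the value $\infty$ at $Z=j$ and at $Z=\infty$. Starting at $\langle k\rangle$ for a positive integer $k$, this map reduces the integer part modulo $M$, recovers $k$ from the fractional part, and moves to $\langle g(k)\rangle$.

The orbit of $\langle2^n\rangle$ thus stays in the domain. It contains $\langle1\rangle=3/2$ if machine $n$ halts. Otherwise all its fractional parts lie in $(0,1/4]$, so it avoids $(5/4,2)$.

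Now change the coordinate to $\xi=1/(1+Z)$, and put $\theta_n=1/(1+\langle2^n\rangle)$. Each branch becomes a rational function with values in $[0,1]$ on a compact interval, so it is Lipschitz there. The intervals have positive distances from each other, so the whole map is Lipschitz. Finally, $3/2$ becomes $2/5$, and $(5/4,2)$ becomes $(1/3,4/9)$. ■

## Appendix B. Proof of Lemma 6

Write $S=t+t'$, $s=tt'$, $S_0=t_1+t_2$, $s_0=t_1t_2$, $z=z(t_1,t_2)$ and

$$\Delta^2=(S-S_0)^2+(s-s_0)^2.$$

The quadratic formula gives $\delta^4\le K\Delta^2$ on $T^2$. The constants $c,K>0$ may change from line to line and are uniform on $U$.

*Step 1: Two lower bounds*

Put $\mathcal M_z(t,t')=\mu_0(t)(t-z)+\mu_0(t')(t'-z)$. Expanding and completing the square in $S$ gives

$$\mathcal M_z=\tfrac{20}{21}\big(S-\sigma_z(s)\big)^2+\beta_z(s), \tag{8}$$

where

$$\sigma_z(s)=\frac{19+20z-z/s}{40},\qquad\beta_z(s)=\frac{20}{21}\Big(\frac{19z-1}{10}-2s-\sigma_z(s)^2\Big).$$

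The definition of $z$ says precisely that $\sigma_z(s_0)=S_0$. For $z=1/4$, with $\bar s=16s$,

$$\beta_{1/4}(s)=\ell_1(s)+\frac{(\bar s-1)^2(10\bar s-1)}{105\,\bar s^2},\qquad \ell_1(s)=-\tfrac3{14}(16s-1). \tag{9}$$

On $T^2$ we have $s\ge1/25$, so $10\bar s-1>0$.

Next,

$$\mu_0(t)(t-z)=(1-z)(t-1)+(t-1)^2\,\frac{20t+z}{21t}.$$

Since $s-1=(t-1)+(t'-1)+(t-1)(t'-1)$, for $0<z<1$ we obtain

$$\mathcal M_z\ge(1-z)(s-1)+\omega/3. \tag{10}$$

The lines $\ell_1$ and $\ell_2(s)=\frac34(s-1)$ meet at $s=u^*$.

*Step 2: Constructing $\varphi$*

For a small rational $\vartheta>0$, put

$$(u_1,u_2,u_3)=(u^*-21\vartheta,\ u^*+64\vartheta,\ u^*+128\vartheta),\qquad \mathbf c^0=(\tfrac{24}7,\tfrac38,\tfrac38).$$

The function $\psi(u)=\ell_2(u)+\sum_ic_i^0(u_i-u)_+$ equals $\ell_1$ for $u\le u_1$ and $\ell_2$ for $u\ge u_3$. It is constant near $u^*$, and it tends uniformly to $\max\{\ell_1,\ell_2\}$ as $\vartheta\to0$. By (8)–(10) and compactness, for small $\vartheta$ we have

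$$\mathcal M_{1/4}(t,t')-\psi(s)\ge c\qquad\text{when }s\in[\tfrac18,\tfrac12]. \tag{11}$$

We approximate the three hinge functions by Laurent polynomials with small coefficients. Put $\gamma_i=25u_i-1$. For a large even $n$ such that every $n\gamma_i$ is an even integer, define

$$k_i(u)=Z_i^{-1}u^{-n}(25-1/u)^{n\gamma_i},\qquad\chi_i(u)=\int_1^u(u-r)\,k_i(r)\,dr.$$

The rational number $Z_i$ normalizes the integral of $k_i$ over $[1/25,1]$ to one. Each $\chi_i$ is a Laurent polynomial over $\mathbb Q$ and is strictly convex on $(0,\infty)$.

On $[1/25,\infty)$, the function $u^{-1}(25-1/u)^{\gamma_i}$ has a unique maximum at $u_i$. As $n\to\infty$, $Z_i^{1/n}$ tends to this maximum value. Moreover, $\chi_i\to(u_i-u)_+$ uniformly on $[1/25,4]$, together with two derivatives away from $u_i$.

The absolute values of the coefficients of $k_i$ sum to $26^{n\gamma_i}/Z_i$. This tends to zero provided that

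$$\Big(\frac{26}{25-1/u_i}\Big)^{\gamma_i}<\frac1{u_i}.$$

At $u_i=u^*$ the condition reads $(39/31)^{62/13}<13/3$, which holds because $(39/31)^5<3.2$. Fix $\vartheta$ so small that the condition holds for all $i$, that all $u_i$ lie in $(1/8,1/2)$, and that (11) holds. The coefficients of $u\chi_i'$ then also have absolute sum tending to zero, and $u\chi_i'$ has no constant term.

Define

$$\varphi(u)=(1-z)(u-1)+\sum_{i=1}^3c_i\chi_i(u),$$

where the $c_i$ solve

$$\varphi(s_0)=\beta_z(s_0)+b,\qquad\varphi'(s_0)=\beta_z'(s_0),\qquad\varphi'(u^*)=0. \tag{12}$$

At $(t_1,t_2,b)=(1/4,1/4,0)$, as $n\to\infty$, the rows of this linear system tend to $(u_i-1/16)_i$, $(-1,-1,-1)$ and $(0,-1,-1)$. The limiting system is nonsingular and has the solution $\mathbf c^0$. For large $n$, and then small $U$, the $c_i$ are therefore positive rational functions close to $c_i^0$. They are affine in $b$, and $\varphi$ is strictly convex.

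We claim that for $b=0$, with $n$ large and then $U$ small,

$$\mathcal M_z(t,t')-\varphi(s)\ge c\,\omega\Delta^2\qquad\text{on }T^2. \tag{13}$$

There are three ranges of $s$.

- For $s\le1/8$, by (9) and continuity of divided differences, $\beta_z$ exceeds its tangent at $s_0$ by at least $c(s-s_0)^2$, with $c$ independent of $n$. The function $\varphi$ has the same tangent, and $\varphi''$ is arbitrarily small in this range. By (8), the left side of (13) is at least $c[(S-\sigma_z(s))^2+(s-s_0)^2]$. This is at least $c\Delta^2$, because $\sigma_z$ is Lipschitz and $\sigma_z(s_0)=S_0$.
- For $1/8\le s\le1/2$, the left side is at least $c$ by (11).
- For $s\ge1/2$, $\varphi''$ is again arbitrarily small and $(s-1)^2\le K\omega$. By (10), the left side is at least $\omega/4$.

As $\omega$ and $\Delta$ are bounded, (13) follows.

*Step 3: Constructing the split*

Write $u\varphi'=(1-z)u+\sum_je_ju^j$, where $j$ runs over a fixed set of nonzero exponents that contains 1. By the choice of $n$ and $U$, we may assume that $z\ge6/25$ and that there are fixed rationals $q_j>|e_j|$ with $\sum_jq_j<1/8$. Put

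$$q_0=\sum_jq_ju^j,\qquad p_0=q_0+u\varphi'.$$

Both have positive coefficients. Let $N_0$ bound the absolute values of their exponents.

With $v=\ln u$, define $p=p_0+\lambda$ and $q=q_0+\lambda$, where

$$\lambda=\alpha\cosh Nv+\frac{\alpha'}N\sinh Nv,\qquad\alpha=z-q_0(1)>\tfrac1{10}.$$

Then $q(1)=z$ and $p(1)=z+\varphi'(1)=1$. By (8) and (12), $E(1,t_1,t_2)=-b$.

Let $E_0$ be the slack formed with $p_0,q_0$, regarded as a function of $(v,t,t')$. Then

$$E=E_0+\lambda\tilde\omega,\qquad\tilde\omega=\mu_0(t)(t-1)+\mu_0(t')(t'-1)\ge\tfrac{20}{21}\,\omega.$$

Choose $\alpha'=-\partial_vE_0(0,t_1,t_2)/\tilde\omega(t_1,t_2)$. This is a bounded rational function of the parameters. It is affine in $b$ and independent of $N$.

For $N\ge20\sup_U|\alpha'|$, both coefficients of $\lambda$ are positive. Since $|\sinh x-x|\le\cosh x-1$, we also have

$$\lambda\ge\alpha+\alpha'v+\tfrac1{20}(\cosh Nv-1). \tag{14}$$

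If $\lambda$ is replaced by $\alpha+\alpha'v$, the functions $5q-p$ and $2p-q$ are positive at $v=0$. They are hence positive on an interval $|v|\le v_0$ that does not depend on $N$. Outside this interval the last term of (14) dominates when $N$ is large. Thus $q/p\in T$ for all $u>0$.

*Step 4: Bounding the slack*

First let $b=0$, and put $\bar E=E_0+(\alpha+\alpha'v)\tilde\omega$. This function does not depend on $N$, and at $v=0$ it is the left side of (13).

Because $\mu_0(1)=0$ and $\mu_0'(1)=1$, both $\bar E$ and its gradient in $(t,t')$ vanish at $(1,1)$ for every $v$. Consequently,

$$|\partial_v\bar E(0,t,t')|\le K\omega,\qquad|\partial_v^2\bar E(v,t,t')|\le K\omega e^{N_0|v|}.$$

The function $\partial_v\bar E(0,t,t')$ is a symmetric Laurent polynomial, and hence a polynomial in $S$, $s$ and $1/s$. It vanishes at $(S_0,s_0)$ by the choice of $\alpha'$, so it is also bounded by $K\Delta$. Since $\max\{\omega,\Delta\}$ is bounded away from zero, it is bounded by $K\omega\Delta$. Taylor's formula and (13) give

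$$\bar E\ge\omega\big(c\Delta^2-K\Delta|v|-Kv^2e^{N_0|v|}\big)\ge\omega\big(\tfrac c2\Delta^2-K'v^2e^{N_0|v|}\big),$$

with constants independent of $N$.

Now $\cosh Nv-1\ge N^2v^2e^{N|v|/2}/8$. For a sufficiently large $N>2N_0$, which we fix, (14) therefore yields

$$E\ge c\,\omega\,(\Delta^2+\cosh Nv-1).$$

We have $c\cosh Nv\le p\le K\cosh Nv$ and $\delta^4\le K\Delta^2\le K'$. Considering $\cosh Nv\le2$ and $\cosh Nv>2$ separately gives (5) for $b=0$.

Finally, $E$ is affine in $b$. The coefficient of $b$ is a Laurent polynomial in $u$ with exponents in $[-N,N]$, and it vanishes to second order at $(t,t')=(1,1)$. Its absolute value is thus at most $K\omega p(u)$. This proves (5) on all of $U$. ■
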